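# Scoring Grouped Arms from Counts and Sums under Unknown Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouped bandit algorithms score an arm from a table holding one count and one sum for each of its $M$ attributes. Feasibility checks such as SampleUntilFeasible make the counts depend on the rewards. We ask how accurately this table determines the arm mean when the sampling rule is unknown. Rewards are Gaussian, and half of a budget $T$ is spent uniformly. Against arbitrary rules, the usual average of empirical means is exactly minimax, and its error has order $\sqrt{M/T}$. Shuffling the attribute labels before sampling changes the answer. If each attribute has its own share of the budget, the minimax error becomes $\min\{(M/T)^{1/2},(MT)^{-1/4}\}$, up to logarithmic factors. Its worst value over $M$ is $T^{-1/3}$, and this remains true when the attributes share the budget freely.

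## 1 INTRODUCTION

In fixed-budget best arm identification, a learner samples a set of arms and then recommends one (Audibert et al., 2010). In the grouped model of Dharod et al. (2024), an arm consists of $M$ attributes. Its value is their average mean, and it is feasible if every attribute clears a threshold. Mukherjee and Moharir (2026) give a fixed-budget algorithm for this model, FCSR. It stores a count and a sum for each attribute, and ranks the arms that look feasible by averaging their empirical means. Its subroutine SampleUntilFeasible (SUF) resamples an attribute until the empirical mean crosses the threshold.

The same procedure arises outside algorithms. A hotel that solicits more ratings for whichever service is below a quality bar is running SUF. A review site then shows a number of ratings and an average for each service, but not how the ratings were collected. Each intervention moves an attribute by about one standard error. These shifts have a common sign, so averaging does not remove them.

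Can a better function of the table remove them? A learner who retains a uniform sample can simply use that sample. Our question concerns what the table alone supports. Since the table is equivalent to the likelihood function, the question covers every Bayesian or likelihood-based score that ignores the sampling rule.

**Our Contributions.** Suppose each attribute receives between $n$ and $2n$ pulls, and let $T=2nM$. We determine the last two rows of the following table. The first row is elementary.

| Sampling rule | Minimax error for the arm mean |
|---|---|
| Known | $\Theta(\sqrt{1/T})$ |
| Unknown, run on shuffled labels | $\widetilde\Theta(\sqrt{\min\{M,\sqrt n\}/T})$ |
| Unknown and arbitrary | $\Theta(\sqrt{M/T})$ |

In the last row we identify an exactly minimax score and its limiting risk. In the middle row, where the means lie in $[0,1]$, we construct a new *pooled score* and prove a matching lower bound. Uniformly over $M$, the resulting error is $\widetilde\Theta(T^{-1/3})$. This cube-root law also holds when the extra pulls come from a shared budget, as in SUF.

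**Related Work.** Shin et al. (2019a,b) study the sign and size of the bias of an adaptively sampled mean. Bounds for individual means give an error of order $n^{-1/2}$ here, with no gain from $M$. An exercise in Lattimore and Szepesvári (2020, Chapter 20) shows that selective stopping can align the biases of many sample means. Kirichenko and Grünwald (2020) study minimax rates over all stopping times for parametric problems.

Khamaru et al. (2021) and Lin et al. (2023) establish dimension penalties in adaptive regression, measured against the realized design. In our model the raw data always permit error $O(T^{-1/2})$. The loss comes from keeping only the table.

Robins and Ritov (1997) show that estimators which ignore the design can fail to estimate an average. In their example most components are never observed, whereas every attribute is observed here. On the positive side, Adusumilli et al. (2026) show that empirical Bayes estimation of a prior remains valid without knowledge of the sampling rule. Their theory assumes a common prior and independent experiments. We treat fixed means and rules that couple the attributes, and this coupling drives our lower bound. To our knowledge, the minimax rates above have not been determined before.

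## 2 PROBLEM FORMULATION

**Grouped Bandit Setting.** We fix one arm. Attribute $j\in[M]$ yields independent $\mathcal N(\mu_j,1)$ rewards, and the arm mean is $\bar\mu=M^{-1}\sum_j\mu_j$.

A *rule* first pulls every attribute $n\ge1$ times. It then chooses further pulls, and when to stop, using past rewards and an independent random seed. The rewards of other arms can be included in the seed, so our results apply to each arm of a multi-armed algorithm.

Let $C_j$ and $S_j$ be the final count and sum of attribute $j$, and let $y_j=S_j/C_j$. The *table* is $(C_j,y_j)_{j\in[M]}$. Put $T=2nM$. A rule is *capped* if $C_j\le2n$ for all $j$, and *budgeted* if $\sum_jC_j\le T$. Capped rules are budgeted. Uniform sampling followed by SUF with $nM$ extra pulls is budgeted.

**Definition (Shuffled rule).** A rule is *shuffled* if it is run after a uniformly random relabelling of the attributes, which it does not observe.

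Shuffling costs no samples. It does not change the law of the table for a rule that already treats the attributes symmetrically.

**Objective.** A *score* $s$ is a function of the table. It may depend on $n$ and $M$, but not on the rule. We seek to minimize

$$\sup_{\text{rule}}\ \sup_{\mu}\ \mathbb E\,|s-\bar\mu|.$$

A rule may contain arbitrary constants, so the supremum includes samplers who know the means. The *plug-in score*, which FCSR gives to an empirically feasible arm, is $\bar y=M^{-1}\sum_jy_j$.

Let $\bar X$ be the average of the $nM$ initial rewards, so that $\bar X\sim\mathcal N(\bar\mu,2/T)$. For a known rule, sufficiency makes $\mathbb E[\bar X\mid\text{table}]$ an estimator with error at most $\sqrt{2/T}$. This estimator depends on the rule, so it is not a score.

## 3 LOWER BOUND

**Complexity Parameter Definitions.** Let $Z_c$ be the sum of the first $c$ terms of an i.i.d. standard normal sequence. Define

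$$V_{n,N}:=\sup_{n\le\sigma\le N}\mathbb E[Z_\sigma/\sigma],\qquad H:=\min\{M,\sqrt n\},\qquad \ell:=\log(8MT),$$

where $\sigma$ ranges over stopping times. Thus $V_{n,N}$ is the value of a finite-horizon Gaussian version of the game of Chow and Robbins (1965); see also Shepp (1969). We write $\lesssim$ for inequality up to a universal constant.

**Remark 1.** The initial samples distinguish about $\sqrt n$ levels in $[0,1]$, so $H$ counts the groups of attributes that a shuffled rule can tell apart. We have $H^3\le nM\le T$, and $H\asymp T^{1/3}$ when $n=M^2$.

**Theorem 1 (Arbitrary Rules).** *Let $\mu$ range over $\mathbb R^M$.*

*(i) The plug-in score is exactly minimax over capped rules, and also over budgeted rules.*

*(ii) For every rule with $n\le C_j\le N$ for all $j$, and every $t>0$,*

$$\mathbb P\big(|\bar y-\bar\mu|\ge V_{n,N}+t\big)\le2e^{-Tt^2/8}.$$

*(iii) The minimax error over capped rules lies between $V_{n,2n}$ and $V_{n,2n}+6/\sqrt T$. For all $N\ge2n$,*

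$$(8\pi n)^{-1/2}\le V_{n,N}\le(2/\pi n)^{1/2}.$$

**Theorem 2 (Lower Bound for Shuffled Rules).** *Suppose $n\ge768\ell$, and put*

$$L=\min\Big\{M,\ \big\lfloor\sqrt{n/(768\ell)}\big\rfloor\Big\}.$$

*(i) For every score $s$, there are $\mu\in[0,1]^M$ and a shuffled capped rule with $\mathbb E|s-\bar\mu|\ge\frac1{100}\sqrt{L/T}$.*

*(ii) Consider any procedure that chooses between two arms using their tables. There are two arms with attribute means in $[0,1]$ and gap at least $\frac1{50}\sqrt{L/T}$, and shuffled capped rules for them, on which it chooses the worse arm with probability at least $\frac12-O(1/L)$.*

*If the rules need not be shuffled, both statements hold with $L=M$.*

*Proof Sketch and Discussion.* For Theorem 1 we pair each rule with its mirror image, which has the opposite bias. Under a flat prior the table cannot separate the two.

For Theorem 2 we construct two pairs of a prior and a stopping rule. They have different prior means but give exactly the same law for the count and sum. We then place $L$ blocks of identical attributes at separated levels. A shuffled rule can recognize the blocks from the data and apply the construction to each pooled block mean. The resulting biases have a common sign and size $\sqrt{L/T}$. The full proofs are in Appendix A.

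## 4 THE POOLED SCORE

### 4.1 Notation

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Fix an integer $N\in[2n,T]$, and set

$$h=(N\ell)^{-1/2},\qquad w=3\sqrt{\ell/N},\qquad \mathcal U=h\mathbb Z\cap[-w,1+w].$$

The grid has size $k:=|\mathcal U|\le\sqrt{N\ell}+6\ell+1$. The set of *classes* is $\mathcal A=\mathcal U\cup\{*\}$. For a count $c$ and an empirical mean $y$, define

$$q_u(c,y)=\mathbf 1\{c\le N\}\,\varphi_{\frac1c-\frac1{2N}}(y-u)\quad(u\in\mathcal U),\qquad q_*(c,y)=\varphi_{1+\frac1c}(y).$$

Also put $m_u(c,y)=u$ and $m_*(c,y)=cy/(c+1)$.

Let $\Pi$ be the law on $\mathcal A^M$ that picks one of the $\binom{M+k}{k}$ histograms uniformly, and then a uniform arrangement with that histogram. Equivalently, the classes are i.i.d. given mixture weights with a flat Dirichlet prior.

### 4.2 Algorithm description

The score is a posterior mean in a finite mixture model.

1. **Weighting.** Give each assignment $a\in\mathcal A^M$ the weight $W(a)=\Pi(a)\prod_jq_{a_j}(C_j,y_j)$.
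2. **Averaging.** Return

$$\hat s_N=\frac{\sum_aW(a)\,M^{-1}\sum_jm_{a_j}(C_j,y_j)}{\sum_aW(a)}.$$

The grid components are deliberately narrower than the true likelihood. This lets their positive combinations reproduce the likelihood of any mean between grid points. The class $*$ covers extreme observations and attributes with more than $N$ pulls.

### 4.3 Theoretical Analysis

**Theorem 3 (Performance of the Pooled Score).** *Let $\mu\in[0,1]^M$. Consider a shuffled budgeted rule under which at most $r$ attributes receive more than $N$ pulls. For every $t>0$,*

$$\mathbb P\big(|\hat s_N-\bar\mu|\ge t\big)\le4\exp\Big(1+(k+r)\ell-\frac{Tt^2}{16}\Big).$$

*In particular, two such arms with gap $\Delta$ are ranked incorrectly with probability at most $8\exp(1+(k+r)\ell-T\Delta^2/64)$.*

*Proof Sketch.* Under the mixture model, $\hat s_N$ is the posterior mean given all the rewards, whatever the rule. It is therefore close to $\bar X$ with Gaussian tails, although it never sees $\bar X$. We show that the true law of the shuffled data is at most $e^{1+(k+r)\ell}$ times the mixture law, and transfer the tail bound. Appendix B gives the details. The comparison rests on the following lemma.

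**Lemma 4.** *For each $x\in[0,1]$ there are weights $p_x(a)\ge0$, $a\in\mathcal A$, with total at most $1+1/M$, such that for all $1\le c\le T$ and $y\in\mathbb R$,*

$$\varphi_{1/c}(y-x)\le e^{\ell\mathbf 1\{c>N\}}\sum_{a\in\mathcal A}p_x(a)\,q_a(c,y).$$

*Proof Sketch and Discussion.* We write the likelihood as a convolution of two Gaussians and discretize it by Poisson summation. The weights do not depend on $c$ or $y$, so the inequality survives adaptive sampling.

Let $R_{\rm cap}$ and $R_{\rm bud}$ be the minimax errors over $\mu\in[0,1]^M$ and shuffled rules that are capped or budgeted, respectively.

**Corollary 5 (Minimax Rates).** *For all $n,M\ge1$,*

$$\ell^{-1/4}\sqrt{H/T}\ \lesssim\ R_{\rm cap}\ \lesssim\ \ell\sqrt{H/T},$$

$$R_{\rm cap}\ \le\ R_{\rm bud}\ \lesssim\ \min\big\{\sqrt{M/T},\ \ell\,T^{-1/3}\big\}.$$

Taking $n=M^2$ shows that the exponent $1/3$ cannot be improved for either class. In that regime, ranking two arms with gap $\Delta$ from their tables requires a budget of order $\Delta^{-3}$, up to logarithms. With the raw data, order $\Delta^{-2}$ suffices.

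For budgeted rules the bounds match, up to logarithms, when $M\le\sqrt n$ and in the worst case over $M$. We do not determine $R_{\rm bud}$ when $M\gg\sqrt n$.

## 5 ANALYSIS OF A SYNTHETIC INSTANCE

The rules in Theorem 2 are designed to defeat every score. SUF itself is enough to defeat the plug-in score.

**Setup.** Let the threshold be $0$, fix $n\ge81$, put $\delta=n^{-1/2}$, and take $M$ even. All attributes of arm 1 have mean $5.02\delta$. Half of the attributes of arm 2 have mean $\delta$, and the others have mean $9\delta$. Both arms are feasible, and arm 1 is better by $\Delta=0.02\delta$. Each arm is shuffled and receives $n$ pulls per attribute, followed by SUF with $nM$ extra pulls.

**Proposition 6.** *As $M\to\infty$, with probability tending to one, both arms are empirically feasible and the plug-in score prefers arm 2. On the same tables, the pooled score with $N=\lceil T^{2/3}\rceil$ prefers arm 1 with probability tending to one.*

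*Results and Discussion.* The proof is in Appendix C. Here $T\Delta^2\to\infty$, so a bound of the form $\exp(-\Omega(T\Delta^2))$ for the plug-in comparison fails after SUF. The analysis of FCSR uses such a bound for its mean comparisons, and Theorem 1(ii) supplies a version that is valid under adaptive sampling. Our example omits the APT thresholding phase of FCSR.

## 6 CONCLUSIONS

Counts and sums are sufficient statistics for every fixed sampling rule, but no single function of them estimates the arm mean at the usual rate for all rules. Against arbitrary rules, nothing improves on the plug-in score in the worst case. After shuffling, pooling gives the optimal dimension-free rate $T^{-1/3}$, up to logarithms. Open questions include the exact logarithmic factors, the value of $R_{\rm bud}$ for large $M$, non-Gaussian rewards, and provably efficient computation of the pooled score.

## References

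- K. Adusumilli, J. Gu and J. Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- J.-Y. Audibert, S. Bubeck and R. Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Y. S. Chow and H. Robbins (1965). On optimal stopping rules for $s_n/n$. *Illinois Journal of Mathematics*.
- M. Christandl, R. König and R. Renner (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Physical Review Letters*.
- S. Dharod et al. (2024). Constrained best arm identification in grouped bandits. Preprint.
- Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. Preprint.
- K. Khamaru et al. (2021). Near-optimal inference in adaptive linear regression. Preprint.
- A. Kirichenko and P. Grünwald (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.
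- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- R. Mukherjee and S. Moharir (2026). Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007.
- H. Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.
- J. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- L. Shepp (1969). Explicit solutions to some problems of optimal stopping. *Annals of Mathematical Statistics*.
- J. Shin, A. Ramdas and A. Rinaldo (2019a). Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397.
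- J. Shin, A. Ramdas and A. Rinaldo (2019b). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

## A PROOF OF LOWER BOUND

### A.1 Proof Strategy

Both lower bounds average the risk over a prior on pairs of a mean vector and a rule. The first adapts the classical flat-prior argument for location problems. The second is Le Cam's two-prior method.

### A.2 Proof of Theorem 1

**Step 1: Exact minimaxity.** Fix a rule $A$ in the class and a vector $\mu^0$. Let $C$ be the resulting counts, let $\xi=y-\mu^0$, and let $\bar\xi$ be the average of the coordinates of $\xi$.

For $\mu\in\mathbb R^M$ and $\eta=\pm1$, let $A_{\mu,\eta}$ simulate $A$, replacing each reward $X$ of attribute $j$ by $\mu^0_j+\eta(X-\mu_j)$. This rule belongs to the same class. Under the means $\mu$, its table has the law of $(C,\mu+\eta\xi)$.

Draw $\eta$ uniformly, and draw $\mu$ uniformly from $[-B,B]^M$. Condition on $(C,\xi)$ and substitute $y=\mu+\eta\xi$. For both signs, the range of $y$ contains the centered cube of half-width $B-\|\xi\|_\infty$. On this cube, the loss of any score $s$, averaged over the sign, is

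$$\tfrac12|s(C,y)-\bar y+\bar\xi|+\tfrac12|s(C,y)-\bar y-\bar\xi|\ge|\bar\xi|.$$

The worst-case risk of $s$ is therefore at least $\mathbb E\big[|\bar\xi|\,(1-\|\xi\|_\infty/B)_+^M\big]$. As $B\to\infty$, this tends to $\mathbb E|\bar\xi|$, the plug-in risk at $(A,\mu^0)$. Taking the supremum over $(A,\mu^0)$ proves (i).

**Step 2: Concentration.** Let $G\sim\mathcal N(0,1)$. Define $U_N(z)=z/N$ and

$$U_c(z)=\begin{cases}\max\{z/c,\ \mathbb E\,U_{c+1}(z+G)\},&n\le c<N,\\ \mathbb E\,U_{c+1}(z+G),&0\le c<n.\end{cases}$$

Backward induction shows that $U_0(0)=V_{n,N}$ and that $U_c$ is Lipschitz with constant $\beta_c=1/\max\{c,n\}$.

During the run, track $F=\sum_jU_{C_j}(S_j-C_j\mu_j)$, using the current counts and sums. It starts at $MV_{n,N}$ and ends at a value at least $M(\bar y-\bar\mu)$.

A pull that raises a count to $c$ changes $F$ by a $\beta_c$-Lipschitz function of a fresh standard normal variable. This change has nonpositive conditional mean. Every $\beta$-Lipschitz function $f$ satisfies $\mathbb Ee^{\lambda(f(G)-\mathbb Ef(G))}\le e^{\lambda^2\beta^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

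The sum of $\beta_c^2$ over all pulls is at most $2M/n$. Optional stopping therefore gives, for $\lambda>0$,

$$\mathbb E\exp\big(\lambda M(\bar y-\bar\mu-V_{n,N})\big)\le\exp(\lambda^2M/n).$$

Take $\lambda=nt/2$ in Markov's inequality. The same argument applies to the negated noise, which proves (ii).

**Step 3: The value.** Integrating (ii) bounds the plug-in risk by $V_{n,N}+6/\sqrt T$. Stopping each attribute optimally produces bias $V_{n,N}$. With (i) and $N=2n$, this proves the first assertion of (iii).

Stop at $n$ if $Z_n\ge0$, and at $2n$ otherwise. This has value $\frac12\mathbb E(Z_n/n)_+=(8\pi n)^{-1/2}$. For the upper bound, $(Z_c/c)_{c\ge n}$ has the law of Brownian motion at the times $1/c$. The expected maximum of Brownian motion on $[0,1/n]$ is $(2/\pi n)^{1/2}$. ∎

### A.3 Two Indistinguishable Experiments

Put $\kappa=e^{-5/2}/4>1/50$.

**Lemma 7.** *For each $\eta=\pm1$ there is a joint law of real variables $\theta,G_1,G_2$ and a decision $D\in\{\mathrm{stop},\mathrm{go}\}$ with the following properties.*

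*(a) $\theta,G_1,G_2$ are independent, and $G_1,G_2$ are standard normal. Moreover, $|\theta|$ has the law of $|G_1|$, and $\mathbb E\theta=\eta\kappa$.*

*(b) The conditional law of $D$ given $(\theta,G_1,G_2)$ depends only on $(\theta,G_1)$.*

*(c) Let $X=\theta+G_1$ and $Y=\theta+(G_1+G_2)/2$. The report that equals $(\mathrm{stop},X)$ or $(\mathrm{go},Y)$, according to $D$, has the same law for both signs.*

*Proof.* Take a reference measure under which $\theta,G_1,G_2$ are independent standard normals, and put $J=2G_1-\theta$. Give the two decisions the following densities relative to it:

$$f_{\rm go}=\frac12+\frac\eta4\sin J,\qquad f_{\rm stop}=\frac12+\frac\eta4\big(e^{-2}\sin\theta-\sin J\big).$$

Both are positive, and their sum is $1+\frac\eta4e^{-2}\sin\theta$. Under the reference measure, $\mathbb E[\theta\sin\theta]=e^{-1/2}$. This gives (a) and (b).

For (c), continue to work under the reference measure. Since $\operatorname{Cov}(J,Y)=0$, we have $\mathbb E[\sin J\mid Y]=0$. Given $X$, both $\theta$ and $J$ are normal with mean $X/2$, and their variances are $1/2$ and $9/2$. Hence

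$$\mathbb E[\sin J\mid X]=e^{-9/4}\sin(X/2)=e^{-2}\,\mathbb E[\sin\theta\mid X].$$

Thus $\mathbb E[f_{\rm stop}\mid X]=\mathbb E[f_{\rm go}\mid Y]=\frac12$ for both signs. ∎

### A.4 Proof of Theorem 2

**Step 1: An ideal experiment.** Form $L$ blocks of $m=\lfloor M/L\rfloor$ attributes, and let $z_i=i/(L+1)$ for $0\le i\le L$. Given a sign $\eta$, draw $\theta_1,\dots,\theta_L$ independently as in Lemma 7. Each attribute in block $i$ has mean $z_i+\theta_i/\sqrt{nm}$. Leftover attributes have mean $z_0=0$ and receive only $n$ pulls.

The ideal rule knows the blocks and the $\theta_i$. For each block, it computes the standardized noise $G_1$ in the average of the block's $nm$ initial rewards. It then draws $D$ as in Lemma 7(b). If $D=\mathrm{go}$, it pulls every attribute of the block $n$ more times.

The final block average is $z_i+X/\sqrt{nm}$ or $z_i+Y/\sqrt{nm}$, according to $D$. At each stage, the deviations of the attributes from the block average are independent of the averages, because the noise is Gaussian. Their law does not involve $\theta_i$. By Lemma 7(c), the entire table has the same law for both signs.

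**Step 2: The ideal risk.** We have

$$\bar\mu=z+\gamma\sum_{i=1}^L\theta_i,\qquad\gamma=\frac{m}{M\sqrt{nm}},$$

where $z\in[0,1]$ is a constant. Since $M/(2L)\le m\le M/L$, we have $\sqrt{L/T}\le\gamma L\le1$.

We may assume that $s$ takes values in $[0,1]$, since clipping cannot increase its risk on $[0,1]^M$. Its expectation is the same for both signs. Therefore

$$\frac12\sum_{\eta=\pm1}\mathbb E_\eta|s-\bar\mu|\ge\frac12\big|\mathbb E_+\bar\mu-\mathbb E_-\bar\mu\big|\ge\kappa\sqrt{L/T}.\tag{1}$$

Also, $\|s-\bar\mu\|_2\le2$ under either sign.

**Step 3: Removing the labels.** The real rule still contains the constants $\theta_i$, but it assigns each attribute to the center $z_i$ nearest to its initial empirical mean. If some $i\ge1$ does not receive exactly $m$ attributes, it stops. Otherwise it proceeds as the ideal rule. It is capped and symmetric, so shuffling does not affect it.

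Let $b=\sqrt{12\ell}$. The choice of $L$ gives $2b/\sqrt n\le1/(2(L+1))$. If every $|\theta_i|<b$, all means lie in $[0,1]$. Otherwise, replace the real instance by the zero vector.

Let $\mathcal G$ be the event that every $|\theta_i|<b$ and that every initial empirical mean is less than $b/\sqrt n$ from its true mean. Then

$$\mathbb P(\mathcal G^c)\le2Me^{-b^2/2}=2M(8MT)^{-6}.$$

On $\mathcal G$, every attribute is assigned correctly, so the real and ideal experiments coincide.

**Step 4: Conclusions.** By (1) and Cauchy–Schwarz, the average real risk is at least

$$\kappa\sqrt{L/T}-2\sqrt{\mathbb P(\mathcal G^c)}\ge\tfrac\kappa2\sqrt{L/T}.$$

Some pair of a mean vector and a rule has at least this risk, which proves (i).

For (ii), draw $\eta$ uniformly and generate two arms independently with signs $\eta$ and $-\eta$. The ideal tables are independent of $\eta$, so any procedure selects the arm with the negative sign with probability $1/2$.

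The difference between the sums $\sum_i\theta_i$ of the positive and negative arms has mean $2\kappa L$ and variance at most $2L$. By Chebyshev's inequality, the positive arm is better by at least $\kappa\gamma L\ge\kappa\sqrt{L/T}$, except with probability $2/(\kappa^2L)$. Remove this event and the two events $\mathcal G^c$. Averaging over the remaining instances proves (ii).

Without shuffling, take $L=M$, $m=1$ and every $z_i=1/2$. The ideal rule is then allowed, and the same bounds apply. ∎

## B PROOF OF UPPER BOUND ON THE POOLED SCORE

### B.1 Proof of Lemma 4

Put $\varepsilon=1/(4M)$. We use two facts. First, for $v\ge1/(4N)$ and any $z\in\mathbb R$, Poisson summation gives

$$\Big|h\sum_{u\in h\mathbb Z}\varphi_v(u-z)-1\Big|\le2\sum_{i\ge1}e^{-2\pi^2i^2v/h^2}\le2\sum_{i\ge1}e^{-4i\ell}\le\varepsilon.\tag{2}$$

Second, if $v'\ge v+1$, Cauchy–Schwarz gives $y^2/v'\le(y-u)^2/v+u^2$. Consequently,

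$$\varphi_v(y-u)\le\sqrt{v'/v}\;e^{u^2/2}\,\varphi_{v'}(y).\tag{3}$$

Let $\alpha=1/(2N)$ and $g_u=h\varphi_\alpha(u-x)$. Define

$$p_x(u)=\frac{g_u}{1-\varepsilon}\quad(u\in\mathcal U),\qquad p_x(*)=\frac{\varepsilon}{1-\varepsilon}.$$

By (2), the total weight is at most $(1+2\varepsilon)/(1-\varepsilon)\le1+1/M$.

**Counts $c\le N$.** Let $v=1/c-\alpha$, so that $v\ge1/(2c)\ge\alpha$. As a function of $u$, the product $\varphi_\alpha(u-x)\varphi_v(y-u)$ equals $\varphi_{1/c}(y-x)$ times a normal density. Its variance is $\alpha v/(\alpha+v)\ge1/(4N)$. By (2),

$$(1-\varepsilon)\,\varphi_{1/c}(y-x)\le\sum_{u\in h\mathbb Z}g_u\,\varphi_v(y-u).\tag{4}$$

It remains to bound the terms with $u\notin\mathcal U$ by $\varepsilon q_*(c,y)$. For these terms, $d=|u-x|>w$ and $u^2/2\le d^2+1$. Apply (3) with $v'=1+1/c$, for which $v'/v\le4N$. Since $N\ge2$,

$$\frac{g_u\varphi_v(y-u)}{q_*(c,y)}\le2\sqrt N\,h\sqrt{N/\pi}\;e^{1-Nd^2/2}\le4e\sqrt N\,e^{-Nw^2/4}\,h\varphi_{2/N}(u-x).$$

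By (2), these ratios sum to at most $14\sqrt N\,e^{-9\ell/4}\le\varepsilon$. Substituting in (4) proves the claim.

**Counts $N<c\le T$.** By (3) and $p_x(*)\ge1/(4M)$,

$$\varphi_{1/c}(y-x)\le\sqrt{e(c+1)}\,q_*(c,y)\le4M\sqrt{2eT}\,p_x(*)\,q_*(c,y).$$

Finally, $4M\sqrt{2eT}\le8MT=e^\ell$, because $T\ge2$. ∎

### B.2 Proof of Theorem 3

Treating fixed parameters as exchangeable goes back to Robbins (1951). Step 3 uses the method-of-types bound for exchangeable laws, as in the postselection technique of Christandl et al. (2009). Han and Niles-Weed (2024) give finer comparisons between permutation mixtures and product laws.

**Step 1: Factoring out the rule.** Condition on the seed, but not on the shuffle $\pi$. The quantities $\hat s_N$, $\bar X$ and $\bar\mu$ are invariant under relabelling. We may therefore consider a deterministic rule acting on the means $(\mu_{\pi(j)})_j$.

The density of $c$ independent $\mathcal N(x,1)$ rewards with average $y$ factors as $\rho_c\cdot\varphi_{1/c}(y-x)$. Here $\rho_c$ depends only on the deviations of the rewards from $y$.

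Call the array of observed rewards the *transcript*. Whether the rule stops at given counts is determined by the rewards up to those counts. Let $\omega$ be the measure with density $\prod_j\rho_{C_j}$ on the arrays at which the rule stops. The true law $P$ of the transcript satisfies

$$\frac{dP}{d\omega}=\mathbb E_\pi\prod_j\varphi_{1/C_j}(y_j-\mu_{\pi(j)}).\tag{5}$$

**Step 2: A reference experiment.** Draw $a\sim\Pi$, and generate the attributes independently given $a$.

- If $a_j=u\in\mathcal U$, set $\vartheta_j=u$. The attribute has just $N$ rewards, jointly normal with mean $u\mathbf 1$ and covariance $I-\mathbf 1\mathbf 1^\top/(2N)$.
- If $a_j=*$, draw $\vartheta_j\sim\mathcal N(0,1)$. The attribute has an unlimited stream of independent $\mathcal N(\vartheta_j,1)$ rewards.

The covariance in the first case changes only the variance of the average. In both cases, the first $c$ rewards, when they exist, have density $\rho_c\cdot q_{a_j}(c,y)$.

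Run the same rule, and discard the run if it requests a reward that does not exist. The remaining transcripts have a sub-probability law $Q$, with

$$\frac{dQ}{d\omega}=\sum_a\Pi(a)\prod_jq_{a_j}(C_j,y_j).$$

Write $\bar\vartheta=M^{-1}\sum_j\vartheta_j$. On these transcripts, Bayes' formula gives $\hat s_N=\mathbb E[\bar\vartheta\mid\text{transcript}]$.

Before any run is discarded, $\bar X-\bar\vartheta$ is centered normal given $(a,\vartheta)$, with variance at most $2/T$. Since $\bar X$ is a function of the transcript, Jensen's inequality gives, for every $\lambda\in\mathbb R$,

$$\int e^{\lambda(\hat s_N-\bar X)}\,dQ\le\mathbb E\,e^{\lambda(\bar\vartheta-\bar X)}\le e^{\lambda^2/T}.$$

Hence

$$Q\big(|\hat s_N-\bar X|\ge t/2\big)\le2e^{-Tt^2/16}.\tag{6}$$

**Step 3: A change of measure.** Apply Lemma 4 to each factor in (5):

$$\frac{dP}{d\omega}\le e^{r\ell}\sum_ap(a)\prod_jq_{a_j}(C_j,y_j),\qquad p(a):=\mathbb E_\pi\prod_jp_{\mu_{\pi(j)}}(a_j).$$

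The weights $p$ are permutation invariant, and their total is at most $(1+1/M)^M\le e$. Thus $p(a)$ is at most $e$ divided by the number of arrangements with the same histogram as $a$. It follows that

$$p(a)\le e\binom{M+k}{k}\Pi(a)\le e(M+1)^k\,\Pi(a)\le e^{1+k\ell}\,\Pi(a).$$

Therefore $P\le e^{1+(k+r)\ell}Q$.

**Step 4: Conclusions.** Combine this inequality with (6) and with $P(|\bar X-\bar\mu|\ge t/2)\le2e^{-Tt^2/16}$. Averaging over the seed proves the first assertion. For the second, apply the first to both arms with $t=\Delta/2$. ∎

### B.3 Proof of Corollary 5

If $n\ge768\ell$, then $L\gtrsim H/\sqrt\ell$, and Theorem 2 gives the lower bound. Otherwise $H\lesssim\sqrt\ell$, so it suffices to prove $R_{\rm cap}\gtrsim T^{-1/2}$. Use no extra pulls, and let all means equal either $0$ or $(nM)^{-1/2}$. The two laws have Kullback–Leibler divergence $1/2$, so the two-point method gives this bound.

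For the upper bounds, Theorem 1 with $N=T$ shows that the plug-in score has error $\lesssim\sqrt{M/T}$ for every budgeted rule. Integrating Theorem 3 gives

$$\mathbb E|\hat s_N-\bar\mu|\lesssim\sqrt{(k+r)\ell/T},\qquad k\lesssim\ell\sqrt N.$$

For capped rules, take $N=2n$ and $r=0$. The better of the two scores has error $\lesssim\ell\sqrt{H/T}$.

For budgeted rules with $2n\ge T^{2/3}$, the plug-in error is already $\lesssim T^{-1/3}$. Otherwise, take $N=\lceil T^{2/3}\rceil$. At most $T/N\le T^{1/3}$ attributes can receive more than $N$ pulls, so the pooled score has error $\lesssim\ell T^{-1/3}$. ∎

## C PROOF OF PROPOSITION 6

First give SUF an unlimited budget. For one attribute, let $y(c)$ be the average of its first $c$ rewards. SUF stops at $\sigma=\min\{c\ge n:y(c)>0\}$. Every attribute mean is at least $n^{-1/2}$, so

$$\mathbb E(\sigma-n)\le\sum_{c\ge n}\tfrac12e^{-c/(2n)}\le\tfrac12e^{-1/2}(2n+1)<n.$$

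By the law of large numbers, the budget $nM$ suffices for both arms with probability tending to one. On this event, both arms are empirically feasible and their tables agree with those of unlimited SUF.

The gain $y(\sigma)-y(n)$ is at least $(-y(n))_+\ge0$. For an attribute with mean $\delta$, its expectation is therefore at least $\delta\,\mathbb E(G-1)_+>0.083\delta$, where $G\sim\mathcal N(0,1)$. The plug-in score of arm 2 thus converges to a limit above $5.04\delta$.

For an attribute of arm 1, the gain vanishes unless $y(n)\le0$, an event of probability at most $\mathbb P(G\le-5)<3\cdot10^{-7}$. The gain is also at most $2\sup_{c\ge n}|y(c)-5.02\delta|$. By Doob's inequality for the reverse martingale $y(c)$, this bound has $L^2$ norm at most $4\delta$. Cauchy–Schwarz gives an expected gain below $0.003\delta$. The plug-in score of arm 1 therefore converges to a limit below $5.023\delta$.

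Finally, by Appendix B.3, each pooled score has expected error $\lesssim\ell T^{-1/3}$. This tends to zero while the gap stays fixed. ∎
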